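\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sign}{sign}

\title{An Off-policy Policy Gradient Theorem for Changing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-policy policy gradient theorem of Imani, Graves and White writes the gradient in terms of emphatic weightings, which an agent can sample with the follow-on trace. It concerns one fixed target policy in steady state. A learning agent changes its policy on every step, using a trace whose variance can be infinite, and whether it still follows the gradient has remained open. In this work, we prove an off-policy policy gradient theorem that holds along any sequence of policies chosen from past data. It gives an exact identity at every step, which reduces to the original theorem for a fixed policy, and an error bound that is sharp in both the time horizon and the distance travelled by the policy. The bound is governed by a tail exponent $\kappa\in(1,2)$. We deduce that Actor-Critic with Emphatic weightings (ACE), with true values and an unmodified trace, drives the gradient to zero almost surely when its step-sizes satisfy $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^\kappa<\infty$. With an actor trace and any smaller exponent, the same holds for arbitrary bounded value estimates. A one-state counterexample shows that the step-size condition cannot be weakened, so the usual square-summable step-sizes do not suffice.
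\end{abstract}

\section{Introduction}

An off-policy agent improves a target policy from data generated by a different, behaviour policy. This lets it learn many policies from one stream of experience. The difficulty is that the states it visits are not weighted in the way the target policy needs.

Policy gradient methods rest on a theorem that identifies the correct weighting. The on-policy theorem is due to \citet{sutton2000}, and \citet{degris2012} treated tabular policies off-policy. \citet{imani2018} showed that for a general parameterization the correct weighting is the emphatic weighting of \citet{sutton2016}. Their algorithm, ACE, samples it with the \emph{follow-on trace}. \citet{maei2018} obtained related formulas for linear critics. The theorem was later extended to a wider family of objectives \citep{zhang2019}, and to continuous states and entropy regularization \citep{graves2023}.

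All of these formulas hold the target policy fixed. During learning, the trace is built from the importance sampling ratios of many past policies, and each large value of the trace causes a large change of policy. \citet{imani2018} pointed out that their estimate assumes a fixed policy, and \citet{zhang2020} and \citet{zhang2022} list the changing-policy case as unresolved. Later work avoids the problem. One approach learns the weighting with a second function approximator, and its guarantees contain the approximation errors \citep{zhang2020,xu2021,huang2021}. Another truncates the trace \citep{zhang2022}, which changes the weighting. Analyses of the full trace concern a fixed target policy \citep{yu2015,liu2025}.\footnote{\citet[Theorem 3]{maei2018} states a convergence result for a projected trace-based actor with square-summable step-sizes. Its proof refers to general two-timescale results without verifying their noise conditions for the traces.}

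In this work, we prove an off-policy policy gradient theorem with neither a fixed policy nor a steady state (Theorem~\ref{thm:main}). We then remove the need for true values (Theorem~\ref{thm:critic}). These results give almost sure convergence and a finite-time rate for the actor, with no projection, clipping, truncation or approximation error (Theorem~\ref{thm:ace}). A counterexample shows that the error bound and the step-size condition for ACE are best possible. Finally, we show that the same threshold appears in general MDPs (Theorem~\ref{thm:threshold}).

We draw on two classical ideas: the Poisson equation method for stochastic approximation \citep{benveniste1990}, and the tail exponent of a random linear recursion \citep{kesten1973,goldie1991}. For noise with bounded $p$-th moments, the condition $\sum_t\alpha_t^p<\infty$ and its sharpness are known \citep{nguyen2026}, as is the corresponding rate for stochastic gradient descent \citep{fatkhullin2025}. Those results do not apply here. The error in an emphatic update is not conditionally centred, its size depends on the whole history of the iterates, and its $\kappa$-th moment can diverge. Our main tool is a tail bound for the trace that holds at the critical exponent, uniformly over all ways of choosing the policies (Lemma~\ref{lem:tail}).

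\section{Problem Formulation}

Take a Markov decision process with finite state set $\States$, finitely many actions, transition probabilities $\mathrm{P}(s,a,s')$, rewards $r(s,a,s')$ and a transition-based discount $\gamma(s,a,s')\in[0,1]$ \citep{white2017}. The behaviour policy satisfies $\mu(s,a)>0$, and its state transition matrix $\Pm_\mu$ has a unique stationary distribution $d_\mu$. It generates $S_0,A_0,S_1,\ldots$ from an arbitrary start. We write $R_{t+1}$ and $\gamma_{t+1}$ for the reward and discount on the transition $(S_t,A_t,S_{t+1})$.

The target policy $\pi(s,a;\theta)$ is differentiable in $\theta\in\mathbb{R}^d$. For $p\ge1$, define
\begin{equation*}
\Pm^{(p)}_\theta(s,s')=\sum_a\mu(s,a)\,\mathrm{P}(s,a,s')\left(\gamma(s,a,s')\frac{\pi(s,a;\theta)}{\mu(s,a)}\right)^{p}.
\end{equation*}
Then $\Pm_\theta=\Pm_\theta^{(1)}$ is the discounted transition matrix of the target policy.\footnote{\citet{hallak2016} used the case $p=2$ to study the variance of the trace.} We assume that $\eye-\Pm_\theta$ is invertible, and write $v_\theta$ and $q_\theta$ for the state and action values. Given an interest function $i:\States\to[0,\infty)$, let
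\begin{equation*}
J_\mu(\theta)=\sum_s d_\mu(s)i(s)v_\theta(s),
\qquad
g_\theta(s)=\sum_a\nabla\pi(s,a;\theta)\,q_\theta(s,a).
\end{equation*}
Theorem 1 of \citet{imani2018} states that
\begin{equation}\label{eq:igw}
\nabla J_\mu(\theta)=\sum_s m(s)g_\theta(s),
\qquad
\mathbf{m}^\top=\mathbf{i}^\top(\eye-\Pm_\theta)^{-1},
\qquad
\mathbf{i}(s)=d_\mu(s)i(s).
\end{equation}

We now let the parameters change. Let $\Hist_t$ be the history up to the arrival in $S_t$, including any internal randomness used so far, and let $\E_t$ be expectation given $\Hist_t$. A sequence $(\theta_t)$ is \emph{adapted} if each $\theta_t$ is $\Hist_t$-measurable. For such a sequence, define
\begin{align*}
\rho_t&=\frac{\pi(S_t,A_t;\theta_t)}{\mu(S_t,A_t)},&
\dot\rho_t&=\frac{\nabla\pi(S_t,A_t;\theta_t)}{\mu(S_t,A_t)},\\
F_{t+1}&=\gamma_{t+1}\rho_tF_t+i(S_{t+1}),\quad F_0=i(S_0),&
U_t&=F_t\dot\rho_t\big(R_{t+1}+\gamma_{t+1}v_{\theta_t}(S_{t+1})-v_{\theta_t}(S_t)\big).
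\end{align*}
Here $F_t$ is the follow-on trace as the agent computes it, with old ratios never revised. The vector $U_t$ is the ACE update with full emphasis ($\lambda_a=1$) and true values. Because $\sum_a\nabla\pi(s,a;\theta)=0$, we have $\E_t[U_t]=F_tg_{\theta_t}(S_t)$.

Our quantitative results use two assumptions.

\begin{assumption}\label{as:smooth}
Each $\nabla\pi(s,a;\cdot)$ is bounded and Lipschitz on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{as:term}
There are $\beta\in(0,1)$ and $w:\States\to[1,\infty)$ with $\Pm_\theta w\le\beta w$ for all $\theta$.
\end{assumption}

Assumption~\ref{as:term} holds with $w=1$ when all discounts are below one. It also holds in episodic tasks where every policy terminates, with $w$ the largest expected time to termination. It makes $(\eye-\Pm_\theta)^{-1}$ uniformly bounded. Under both assumptions, $v_\theta$, $\nabla v_\theta$, $J_\mu$ and $\nabla J_\mu$ are therefore bounded and Lipschitz in $\theta$.

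We call $\kappa\in(1,2)$ \emph{admissible} if there is $h:\States\to(0,\infty)$ such that
\begin{equation*}
\Pm^{(\kappa)}_\theta h\le h\qquad\text{for all }\theta.
\end{equation*}
An admissible exponent always exists under Assumption~\ref{as:term}. Indeed, if $\bar z$ bounds $\gamma\pi/\mu$, then $\Pm^{(\kappa)}_\theta w\le\bar z^{\kappa-1}\beta w\le w$ for $\kappa$ close to one. In particular, if the discount is a constant $\gamma\in(0,1)$ and $\mu\ge b$ with $b\in(0,1)$, then $\kappa$ is admissible whenever
\begin{equation}\label{eq:explicit}
1/\kappa\ \ge\ 1-\ln\gamma/\ln b.
\end{equation}

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on the MDP, $\mu$, $i$, the parameterization and the exponents. Unless we say otherwise, they do not depend on time, on the step-sizes or on the sequence $(\theta_t)$. Step-sizes are always deterministic.

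\section{Off-Policy Policy Gradient Theorem for Changing Policies}

When the policy changes, the trace is no longer a sample of the emphatic weighting of any one policy. We show that the emphatic update still differs from the current gradient only by the increment of an explicit function. Let
\begin{equation*}
u_\theta=(\eye-\Pm_\mu+\one d_\mu^\top)^{-1}(i\nabla v_\theta),
\qquad
\Psi_t(\theta)=\big(F_t-i(S_t)\big)\nabla v_\theta(S_t)+u_\theta(S_t),
\end{equation*}
where $i\nabla v_\theta$ is the function $s\mapsto i(s)\nabla v_\theta(s)$. The inverse exists because $d_\mu$ is unique.

\begin{theorem}[Off-policy Policy Gradient Theorem for Changing Policies]\label{thm:main}
Let $(\theta_t)$ be any adapted sequence.
\begin{enumerate}
\item[(a)] For every $t$, almost surely,
\begin{equation}\label{eq:identity}
\nabla J_\mu(\theta_t)=F_t\sum_a\nabla\pi(S_t,a;\theta_t)\,q_{\theta_t}(S_t,a)+\E_t[\Psi_{t+1}(\theta_t)]-\Psi_t(\theta_t).
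\end{equation}
\end{enumerate}
Suppose also that Assumptions~\ref{as:smooth} and~\ref{as:term} hold and that $\kappa$ is admissible.
\begin{enumerate}
\item[(b)] For $T\ge1$, let $\Lambda_T=\sum_{t<T}\E\|\theta_{t+1}-\theta_t\|$ be the expected path length. Then
\begin{equation}\label{eq:rate}
\E\Big\|\frac1T\sum_{t<T}\big(U_t-\nabla J_\mu(\theta_t)\big)\Big\|\le C\left(\frac{1+\Lambda_T}{T}\right)^{1-1/\kappa}.
\end{equation}
\item[(c)] Let $\alpha_t\ge0$ be nonincreasing with $\sum_t\alpha_t^\kappa<\infty$, and let $\|\theta_{t+1}-\theta_t\|\le M\alpha_t(1+F_t)$ for some constant $M$. Then $\sum_t\alpha_t\big(U_t-\nabla J_\mu(\theta_t)\big)$ converges almost surely.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:igw} is the steady-state average of (a) for a constant sequence. To see this, fix $\theta$ and draw $S_0$ from $d_\mu$. The vector with entries $m_t(s)=\E[F_t\ind{S_t=s}]$ satisfies $\mathbf{m}_{t+1}^\top=\mathbf{i}^\top+\mathbf{m}_t^\top\Pm_\theta$, and so converges to $\mathbf{m}$. Hence $\E[\Psi_t(\theta)]$ converges, and the expectation of \eqref{eq:identity} tends to \eqref{eq:igw}.

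Part (b) makes no assumption about the optimizer. The emphatic updates average to the true gradients whenever the expected path length is sublinear. Part (c) allows steps proportional to the trace itself, as ACE requires.

The proof uses two lemmas, stated generally enough to be reused. Let $\ell(x)=\min(x,x^2)$.

\begin{lemma}\label{lem:tail}
Let $\kappa\in(1,2)$ and $\beta\in(0,1)$, and let $1\le w\le h\le B$ on $\States$. Suppose $X_t\ge1$ is adapted, $X_0\le B$, and $X_{t+1}\le z_tX_t+B$, where $0\le z_t\le B$ and
\begin{equation*}
\E_t[z_tw(S_{t+1})]\le\beta w(S_t),\qquad \E_t[z_t^\kappa h(S_{t+1})]\le h(S_t).
\end{equation*}
Then $\sup_t\E[X_t]\le C$, and every deterministic nonincreasing sequence $\eta_t\ge0$ satisfies
\begin{equation*}
\sum_t\E[\ell(\eta_tX_t)]\le C\sum_t\eta_t^\kappa .
\end{equation*}
The constant depends only on $B$, $\beta$ and $\kappa$.
\end{lemma}

\begin{proof}
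Write $w_t=w(S_t)$ and $h_t=h(S_t)$. By the mean value theorem,
\begin{equation}\label{eq:mvt}
(z_tX_t+B)^\kappa\le(z_tX_t)^\kappa+\kappa B(z_tX_t+B)^{\kappa-1}\le(z_tX_t)^\kappa+4B^2X_t .
\end{equation}
We therefore have two drift inequalities,
\begin{equation}\label{eq:drifts}
\E_t[w_{t+1}X_{t+1}]\le\beta w_tX_t+B^2,
\qquad
\E_t[h_{t+1}X_{t+1}^\kappa]\le h_tX_t^\kappa+4B^3X_t .
\end{equation}
The first gives $\E[X_t]\le B^2/(1-\beta)$. The second has no contraction, so it does not bound the $\kappa$-th moment. We combine them through
\begin{equation*}
L_t=\min\big\{h_t(\eta_tX_t)^\kappa,\ w_t\eta_tX_t\big\}.
\end{equation*}
Since $\eta_{t+1}\le\eta_t$, either inequality in \eqref{eq:drifts} can be used to bound $\E_t[L_{t+1}]$.

Suppose the first entry of the minimum is strictly smaller. Then $\eta_tX_t<1$, because $h\ge w$, and
\begin{equation*}
\E_t[L_{t+1}]\le L_t+4B^3\eta_t^\kappa X_t.
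\end{equation*}
Otherwise $\eta_tX_t\le B(\eta_tX_t)^\kappa$, which gives $\eta_t\le B\eta_t^\kappa X_t$. In this case
\begin{equation}\label{eq:caseB}
\E_t[L_{t+1}]\le\beta w_t\eta_tX_t+B^2\eta_t\le L_t-(1-\beta)\eta_tX_t+B^3\eta_t^\kappa X_t .
\end{equation}
In both cases,
\begin{equation*}
(1-\beta)\,\eta_tX_t\ind{\eta_tX_t\ge1}\le L_t-\E_t[L_{t+1}]+4B^3\eta_t^\kappa X_t .
\end{equation*}
Take expectations and sum, using $L_t\ge0$ and $L_0\le B^3\eta_0^\kappa$. Applying the result to the sequence $\eta_t/y$, for any $y>0$, we obtain
\begin{equation*}
\sum_t\E\big[\eta_tX_t\ind{\eta_tX_t\ge y}\big]\le Cy^{1-\kappa}\sum_t\eta_t^\kappa .
\end{equation*}
Now integrate over $y\in(0,1)$. We have $\ell(x)=\int_0^1x\ind{x\ge y}\,dy$, and $y^{1-\kappa}$ is integrable because $\kappa<2$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\nabla J_\mu$ be bounded, and let $X_t\ge1$ be adapted with $\E[X_t]\le C$ and $X_{t+1}\le CX_t$. Let $U_t$ be any $\Hist_{t+1}$-measurable vectors with $\|U_t\|\le CX_t$. Let $\Psi_t$ be any $\Hist_t$-measurable functions of $\theta$ that are bounded by $CX_t$ and $CX_t$-Lipschitz, and suppose that
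\begin{equation}\label{eq:poisson}
\E_t[U_t+\Psi_{t+1}(\theta_t)]=\nabla J_\mu(\theta_t)+\Psi_t(\theta_t).
\end{equation}
Let $\eta_t\ge0$ be deterministic and nonincreasing, and suppose that
\begin{equation*}
Q=\sum_t\Big(\ell(\eta_tX_t)+\eta_tX_t\min\{1,\|\theta_{t+1}-\theta_t\|\}\Big)
\end{equation*}
has finite mean. Then for every bounded Lipschitz matrix-valued function $\phi$, the series
$\sum_t\eta_t\phi(\theta_t)\big(U_t-\nabla J_\mu(\theta_t)\big)$
converges almost surely. Each of its partial sums has expected norm at most $C(1+\eta_0+\E[Q])$, where $C$ also depends on $\phi$.
\end{lemma}

\begin{proof}
The function $\Gamma_t=\phi\Psi_t$ is bounded by $CX_t$ and is $CX_t$-Lipschitz. Define $N_t$ by
\begin{equation*}
\phi(\theta_t)\big(U_t-\nabla J_\mu(\theta_t)\big)
=N_t+\big[\Gamma_t(\theta_t)-\Gamma_{t+1}(\theta_{t+1})\big]+\big[\Gamma_{t+1}(\theta_{t+1})-\Gamma_{t+1}(\theta_t)\big].
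\end{equation*}
Then $\|N_t\|\le CX_t$, and $\E_t[N_t]=0$ by \eqref{eq:poisson}. We multiply by $\eta_t$ and sum each of the three terms.

The vectors $\eta_tN_t\ind{\eta_tX_t\le1}$ are martingale differences whose second moments sum to at most $C\E[Q]$. Their series converges almost surely, and its partial sums have expected norm at most $C\sqrt{\E[Q]}$. The remaining vectors $\eta_tN_t\ind{\eta_tX_t>1}$ have norms summing to at most $CQ$.

For the second term, summation by parts over $t<n$ gives
\begin{equation*}
\eta_0\Gamma_0(\theta_0)-\eta_n\Gamma_n(\theta_n)-\sum_{t<n}(\eta_t-\eta_{t+1})\Gamma_{t+1}(\theta_{t+1}).
\end{equation*}
The expected norms of all these terms sum to at most $C\eta_0$, so the last series converges absolutely almost surely. Also $\eta_n\Gamma_n(\theta_n)\to0$, because $Q<\infty$ forces $\eta_nX_n\to0$.

The third term has norm at most $CX_t\min\{1,\|\theta_{t+1}-\theta_t\|\}$. Its weighted series therefore converges absolutely, with total norm at most $CQ$.
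\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Differentiating the Bellman equation, as in \citet{imani2018}, gives $\nabla v_\theta=g_\theta+\Pm_\theta\nabla v_\theta$. Multiplying $(\eye-\Pm_\mu+\one d_\mu^\top)u_\theta=i\nabla v_\theta$ by $d_\mu^\top$ gives $d_\mu^\top u_\theta=\nabla J_\mu(\theta)$. Hence $\Pm_\mu u_\theta=u_\theta-i\nabla v_\theta+\nabla J_\mu(\theta)$. Since $F_{t+1}-i(S_{t+1})=\gamma_{t+1}\rho_tF_t$, at $\theta=\theta_t$ we have
\begin{align*}
\E_t[\Psi_{t+1}(\theta)]
&=F_t(\Pm_\theta\nabla v_\theta)(S_t)+(\Pm_\mu u_\theta)(S_t)\\
&=F_t\nabla v_\theta(S_t)-F_tg_\theta(S_t)+u_\theta(S_t)-i(S_t)\nabla v_\theta(S_t)+\nabla J_\mu(\theta)\\
&=\Psi_t(\theta)-F_tg_\theta(S_t)+\nabla J_\mu(\theta).
\end{align*}

For the other parts, rescale $h$ so that $h\ge w$. Lemma~\ref{lem:tail} applies to $X_t=1+F_t$ and $z_t=\gamma_{t+1}\rho_t$. Part (a) gives \eqref{eq:poisson}. The bounds on $U_t$ and $\Psi_t$ in Lemma~\ref{lem:sum} hold because $\nabla\pi$, $v_\theta$ and $\nabla v_\theta$ are bounded and Lipschitz.

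(b) We may assume $\Lambda_T<\infty$. Take $\eta_t=((1+\Lambda_T)/T)^{1/\kappa}$ for $t<T$ and $\eta_t=0$ afterwards. Then $\sum_t\eta_t^\kappa=1+\Lambda_T$ and $\eta_0\le1+\Lambda_T$. For $x\ge0$ and $\Delta\in[0,1]$ we have $x\Delta\le\Delta+\ell(x)$, so Lemma~\ref{lem:tail} gives $\E[Q]\le C(1+\Lambda_T)$. Apply Lemma~\ref{lem:sum} with $\phi=\eye$ and divide by $T\eta_0$.

(c) Take $\eta_t=\alpha_t$. The bound on the steps gives
\begin{equation*}
\alpha_tX_t\min\{1,\|\theta_{t+1}-\theta_t\|\}\le\max\{1,M\}\,\ell(\alpha_tX_t).
\end{equation*}
So $\E[Q]<\infty$ by Lemma~\ref{lem:tail}, and Lemma~\ref{lem:sum} applies with $\phi=\eye$.
\end{proof}

Like \eqref{eq:igw}, Theorem~\ref{thm:main} uses true values. An eligibility trace in the actor removes this requirement. Let $V_t$ be any adapted numbers with $|V_t|\le\bar V$. They may be the outputs of an inaccurate and changing critic at $S_t$, or simply zero. With $D_0=0$, define
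\begin{equation}\label{eq:trace}
e_t=\rho_tD_t+F_t\dot\rho_t,
\qquad
D_{t+1}=\gamma_{t+1}e_t,
\qquad
\hat U_t=e_t\,(R_{t+1}+\gamma_{t+1}V_{t+1}-V_t).
\end{equation}
The trace $e_t$ is that of \citet[Theorem 2]{maei2018}. Reusing the stored number $V_{t+1}$ on the next step is a device from true online TD \citep{vanseijen2014}.

\begin{theorem}[Off-policy Policy Gradient Theorem with Arbitrary Value Estimates]\label{thm:critic}
Let Assumptions~\ref{as:smooth} and~\ref{as:term} hold, let $\kappa$ be admissible, and let $p\in(1,\kappa)$. Then parts (b) and (c) of Theorem~\ref{thm:main} hold with $\hat U_t$ in place of $U_t$, with $p$ in place of $\kappa$, and with $1+F_t+\|D_t\|$ in place of $1+F_t$. The constant depends on the value estimates only through $\bar V$.
\end{theorem}

Appendix~\ref{app:critic} contains the proof.

\section{Convergence of Actor-Critic with Emphatic Weightings}

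We now apply these theorems to the sequence that the actor itself generates. ACE updates $\theta_{t+1}=\theta_t+\alpha_tU_t$. \emph{ACE with an actor trace} updates $\theta_{t+1}=\theta_t+\alpha_t\hat U_t$. The second method needs no model and no true values. Beyond evaluating the policy, its gradient and the critic, it uses $O(d)$ time and memory per step.

\begin{theorem}\label{thm:ace}
Let Assumptions~\ref{as:smooth} and~\ref{as:term} hold and let $\kappa$ be admissible. For ACE let $p=\kappa$, and for ACE with an actor trace let $p\in(1,\kappa)$.
\begin{enumerate}
\item[(a)] If $\alpha_t>0$ is nonincreasing, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^p<\infty$, then almost surely $J_\mu(\theta_t)$ converges and $\nabla J_\mu(\theta_t)\to0$.
\item[(b)] If $\alpha_t=T^{-1/p}$ for $t<T$, then $\frac1T\sum_{t<T}\E\|\nabla J_\mu(\theta_t)\|^2\le CT^{-(1-1/p)}$.
\end{enumerate}
\end{theorem}

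\begin{proof}
We write the proof for ACE. For the actor trace, replace $U_t$ and $X_t$ by $\hat U_t$ and the process $\hat X_t$ of Appendix~\ref{app:critic}.

Since $\|\theta_{t+1}-\theta_t\|\le C\alpha_tX_t$, Lemma~\ref{lem:tail} gives $\E[Q]\le C\sum_t\alpha_t^p$ for $\eta_t=\alpha_t$. Since $\nabla J_\mu$ is bounded and Lipschitz,
\begin{equation*}
|J_\mu(\theta+x)-J_\mu(\theta)-\nabla J_\mu(\theta)^\top x|\le C\ell(\|x\|).
\end{equation*}
Writing $\xi_t=U_t-\nabla J_\mu(\theta_t)$, we obtain
\begin{equation}\label{eq:ascent}
J_\mu(\theta_n)-J_\mu(\theta_0)=\sum_{t<n}\alpha_t\|\nabla J_\mu(\theta_t)\|^2+\sum_{t<n}\alpha_t\nabla J_\mu(\theta_t)^\top\xi_t+\sum_{t<n}\varepsilon_t,
\qquad \sum_t|\varepsilon_t|\le CQ.
\end{equation}
Lemma~\ref{lem:sum} with $\phi=\nabla J_\mu^\top$ controls the middle sum.

For (b), set $\alpha_t=0$ for $t\ge T$, so that $\E[Q]\le C$. As $J_\mu$ is bounded, the expectation of \eqref{eq:ascent} gives $T^{-1/p}\sum_{t<T}\E\|\nabla J_\mu(\theta_t)\|^2\le C$.

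For (a), the last two sums in \eqref{eq:ascent} converge almost surely. The first sum is then bounded and nondecreasing, so it converges, and so does $J_\mu(\theta_n)$. We finish with a standard argument \citep[cf.][]{bertsekas2000}. Suppose that $\|\nabla J_\mu(\theta_k)\|\ge\epsilon>0$ for infinitely many $k$. For $\tau>0$, let $n(k)$ be the first $n$ with $\sum_{k\le t<n}\alpha_t\ge\tau$. The series $\sum_t\alpha_t\xi_t$ converges by Lemma~\ref{lem:sum}, so
\begin{equation*}
\max_{k\le t<n(k)}\|\theta_t-\theta_k\|\le C\tau+o(1)\qquad\text{as }k\to\infty.
\end{equation*}
For small $\tau$, infinitely many of these windows therefore have $\|\nabla J_\mu(\theta_t)\|\ge\epsilon/2$ throughout. Each contributes at least $\tau\epsilon^2/4$ to the first sum in \eqref{eq:ascent}, which contradicts its convergence.
\end{proof}

The step-size $\alpha_t=1/(t+1)$ works for both methods without knowledge of $\kappa$. With $\gamma=0.9$ and uniform behaviour over two actions, \eqref{eq:explicit} allows $\alpha_t=(t+1)^{-x}$ for every $x\in[0.85,1]$.

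For comparison, \citet{zhang2020} prove for their algorithm that $\liminf_t(\|\nabla J_\mu(\theta_t)\|-\|b(\theta_t)\|)\le0$, where $b$ is the bias from approximating the values and the weighting. With an actor trace, Theorem~\ref{thm:ace} gives a full limit and no bias term, however poor the bounded critic is.

\section{Counterexamples}

This section shows that the exponent $\kappa$ in our results cannot be improved. We first give a toy problem in which both the step-size condition and the bound \eqref{eq:rate} are exact. We then turn to general MDPs. The proofs are in Appendices~\ref{app:counter} and~\ref{app:threshold}.

\subsection{The Drawback of Square-Summable Step-Sizes}\label{sec:counter}

Fix $\kappa\in(1,2)$ and let $\beta=4^{1/\kappa-1}$. The problem has one state, with interest one, and four actions that the behaviour policy takes uniformly. The action \emph{wait} has reward $0$ and discount $1$. The actions $j\in\{-1,0,1\}$ end the episode: they have discount $0$ and reward $\ind{j=0}$. The target policy waits with probability $\beta$, and otherwise chooses $j$ with the softmax probability
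\begin{equation*}
\sigma_j(\theta)=\frac{e^{j\theta}}{1+2\cosh\theta}.
\end{equation*}
Here $\Pm_\theta=\beta$ and $\Pm_\theta^{(\kappa)}=(4\beta)^\kappa/4=1$. Both assumptions hold, and $\kappa$ is admissible. The objective is $J_\mu(\theta)=\sigma_0(\theta)$. Its only stationary point is the maximizer $\theta=0$, and its infimum is zero.

\begin{proposition}\label{prop:iff}
Run ACE on this problem from any fixed $\theta_0$, with nonincreasing step-sizes $\alpha_t\to0$ such that $\sum_t\alpha_t=\infty$.
\begin{enumerate}
\item[(a)] If $\sum_t\alpha_t^\kappa<\infty$, then $\theta_t\to0$ almost surely.
\item[(b)] If $\sum_t\alpha_t^\kappa=\infty$, then almost surely $0=\liminf_tJ_\mu(\theta_t)<\limsup_tJ_\mu(\theta_t)$. For such step-sizes, the series in Theorem~\ref{thm:main}(c) diverges almost surely even for the constant sequence $\theta_t=0$.
\end{enumerate}
\end{proposition}

For example, take $\kappa=1.2$ and the square-summable step-sizes $\alpha_t=(t+1)^{-0.8}$. With true values, and even when started at the optimum, ACE comes arbitrarily close to the worst possible performance infinitely often. Every schedule $(t+1)^{-x}$ with $0<x<1$ fails in this way for some $\kappa$.

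\subsection{The Impact of the Path Length}

The bound \eqref{eq:rate} accounts for two errors. One is the sampling error of the trace, which is present even for a fixed policy. The other is a bias that appears when the policy reacts to the trace. Both are attained.

\begin{proposition}\label{prop:lower}
In the problem of Section~\ref{sec:counter}, for every $T\ge1$ and $\Lambda\in[0,T]$ there is an adapted sequence with $\Lambda_T\le\Lambda$ for which the left side of \eqref{eq:rate} is at least $c\,((1+\Lambda)/T)^{1-1/\kappa}$.
\end{proposition}

\subsection{The Threshold in General MDPs}

Admissibility asks for one function $h$ that serves all policies. For polynomial step-sizes, it can be replaced by a test on each policy separately. The same test identifies policies to which ACE cannot converge. Let $\spr$ denote the spectral radius.

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{as:smooth} and~\ref{as:term} hold and let $p\in(1,2)$. Run ACE with $\alpha_t=\alpha_0(t+1)^{-1/p}$, where $\alpha_0>0$.
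\begin{enumerate}
\item[(a)] If $\sup_\theta\spr(\Pm^{(p)}_\theta)<1$, then almost surely $J_\mu(\theta_t)$ converges and $\nabla J_\mu(\theta_t)\to0$.
\item[(b)] Suppose that $i$ is not identically zero, that $\Pm_{\theta^*}$ is irreducible, and that some transition with $\mathrm{P}(s,a,s')>0$ has
\begin{equation}\label{eq:noisy}
\nabla\pi(s,a;\theta^*)\big(r(s,a,s')+\gamma(s,a,s')v_{\theta^*}(s')-v_{\theta^*}(s)\big)\ne0.
\end{equation}
If $\spr(\Pm^{(p)}_{\theta^*})>1$, then $\theta_t\to\theta^*$ with probability zero.
\end{enumerate}
\end{theorem}

Part (b) applies even when $\theta^*$ is the unique global optimum.

\section{Conclusions and Future Work}

We extended the off-policy policy gradient theorem from one fixed policy to any adapted sequence of policies, with a sharp error bound. The unmodified follow-on trace is thus a sound basis for off-policy control, provided the step-sizes are matched to its tail exponent. With an actor trace, no accuracy is needed from the critic.

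Several questions remain. We treated finite MDPs and stochastic behaviour, and did not address the deterministic policy gradient with continuous actions. We do not know whether Theorem~\ref{thm:critic} holds at $p=\kappa$. Our lower bounds concern the follow-on trace and ACE, and other estimators may be faster. This matters most when $\kappa$ is close to one, where the rates proved here are slow.

\appendix

\section{Proof of the Theorem with Arbitrary Value Estimates}\label{app:critic}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
We verify the hypotheses of the two lemmas. Write $v=v_{\theta_t}$. Since $\E_t[\rho_t]=1$ and $\E_t[\dot\rho_t]=0$, we have $\E_t[e_t]=D_t$. The Bellman equation gives
\begin{equation*}
\E_t\big[e_t\big(R_{t+1}+\gamma_{t+1}v(S_{t+1})\big)\big]=D_tv(S_t)+F_tg_{\theta_t}(S_t).
\end{equation*}
Combining these with \eqref{eq:trace},
\begin{equation*}
\E_t[\hat U_t]=F_tg_{\theta_t}(S_t)+D_t\big(v(S_t)-V_t\big)-\E_t\big[D_{t+1}\big(v(S_{t+1})-V_{t+1}\big)\big].
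\end{equation*}
By \eqref{eq:identity}, equation \eqref{eq:poisson} therefore holds for $\hat U_t$ and
\begin{equation*}
\hat\Psi_t(\theta)=\Psi_t(\theta)+D_t\big(v_\theta(S_t)-V_t\big).
\end{equation*}

Let $G$ bound $\|\dot\rho_t\|$. For $\epsilon\in(0,1]$, set
\begin{equation*}
\hat X_t=1+F_t+\epsilon\|D_t\|,\qquad z_t=\gamma_{t+1}\rho_t,\qquad \hat z_t=z_t+\epsilon G.
\end{equation*}
Then $\hat X_{t+1}\le\hat z_t\hat X_t+1+\max_si(s)$. Write $p=\lambda\kappa+1-\lambda$ with $\lambda\in(0,1)$, and let $\hat h=h^\lambda w^{1-\lambda}$. We have scaled $h\ge w$, so $\hat h\ge w$. By H\"older's inequality,
\begin{equation*}
\E_t[z_t^p\hat h(S_{t+1})]\le\E_t[z_t^\kappa h(S_{t+1})]^\lambda\,\E_t[z_tw(S_{t+1})]^{1-\lambda}\le\beta^{1-\lambda}\hat h(S_t).
\end{equation*}
Both $\hat z_t-z_t$ and $\hat z_t^p-z_t^p$ are at most $C\epsilon$. We can therefore fix $\epsilon$ so small that
\begin{equation*}
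\E_t[\hat z_tw(S_{t+1})]\le\tfrac{1+\beta}{2}\,w(S_t),
\qquad
\E_t[\hat z_t^p\hat h(S_{t+1})]\le\hat h(S_t).
\end{equation*}
Lemma~\ref{lem:tail} now applies to $\hat X_t$ with exponent $p$. With $\epsilon$ fixed, $\|\hat U_t\|\le C\hat X_t$, and $\hat\Psi_t$ is bounded by $C\hat X_t$ and is $C\hat X_t$-Lipschitz. So Lemma~\ref{lem:sum} applies as well, and the proofs of Theorem~\ref{thm:main}(b) and (c) go through unchanged.
\end{proof}

\section{Proofs for the Counterexample}\label{app:counter}

Write $J=J_\mu$ and $Z=4\beta=4^{1/\kappa}\in(2,4)$. Let $K_t$ be the number of consecutive waits just before time $t$. Then
\begin{equation*}
F_t=1+Z+\dots+Z^{K_t}\in[Z^{K_t},2Z^{K_t}],
\qquad
\Pr(K_t\ge k)=4^{-k}\quad\text{for }t\ge k.
\end{equation*}
On a wait, $U_t=0$. On action $j$, $U_t=F_tf_j(\theta_t)$, where
\begin{equation*}
f_j(\theta)=4(1-\beta)\,\sigma_j'(\theta)\big(\ind{j=0}-J(\theta)\big),
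\qquad
\sum_jf_j=4(1-\beta)J'.
\end{equation*}
We have $\sigma_j'=\sigma_j\,(j-\sigma_1+\sigma_{-1})$ and $J=\sigma_0\le e^{-|\theta|}$. Hence $f_1$ never vanishes, and
\begin{equation}\label{eq:fbounds}
|f_j(\theta)|\le Ce^{-|\theta|}\ \text{ for all }\theta,
\qquad
\sign(\theta)J'(\theta)\le-ce^{-|\theta|}\ \text{ for }|\theta|\ge1.
\end{equation}

The episodes are independent and identically distributed, with mean length $4/3$. Each consists of $K$ waits, where $\Pr(K\ge k)=4^{-k}$, and then an independent uniform action $j\in\{-1,0,1\}$. Let $\Phi$ be the trace at its last step. Then $\E[\Phi]<\infty$ because $Z<4$, and
\begin{equation}\label{eq:tail}
\Pr(\Phi\ge x,\ j=1)\ge x^{-\kappa}/12\qquad\text{for }x\ge1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:iff}]
We first show that $\liminf_t|\theta_t|<\infty$ almost surely in both cases. Let episode $n$ start at time $\tau_n\ge n$, and put $Y_n=\theta_{\tau_n}$ and $\alpha=\alpha_{\tau_n}$. The increment over the episode is $\zeta=Y_{n+1}-Y_n=\alpha_{\tau_n+K}\Phi f_j(Y_n)$. When $|Y_n|\ge1$,
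\begin{equation*}
|Y_{n+1}|\le|Y_n|+\sign(Y_n)\zeta+2|\zeta|\ind{|\zeta|>1}.
\end{equation*}
The event $K=0$ shows that $\alpha_{\tau_n+K}\Phi$ has conditional mean at least $3\alpha/4$. By \eqref{eq:fbounds} and $\alpha\le\alpha_n$, on $|Y_n|\ge1$ we get
\begin{equation*}
\E\big[|Y_{n+1}|\,\big|\,\Hist_{\tau_n}\big]\le|Y_n|-\alpha e^{-|Y_n|}\Big(c-C\,\E\big[\Phi\ind{C\alpha_n\Phi>1}\big]\Big).
\end{equation*}
The last bracket is positive for all large $n$, because $\alpha_n\to0$ and $\E[\Phi]<\infty$. Start $|Y|$ at any such $n$ and stop it when it falls below one. The result is a nonnegative supermartingale, which has a finite limit. So $|Y_n|\to\infty$ has probability zero. In particular, $\limsup_tJ(\theta_t)>0$ almost surely.

(a) By Theorem~\ref{thm:ace}, $J(\theta_t)$ converges and $J'(\theta_t)\to0$. The limit of $J(\theta_t)$ is positive, so $\theta_t$ is bounded. The only zero of $J'$ is $0$, and hence $\theta_t\to0$.

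(b) Monotonicity gives $\sum_n\alpha_{2n}^\kappa=\infty$. Fix $y>0$. By \eqref{eq:tail} and the second Borel--Cantelli lemma, infinitely many episodes $n$ end with $j=1$ and $\alpha_{2n}\Phi\ge y$. By the strong law of large numbers, episode $n$ ends before time $2n$ for all large $n$. Letting $y$ range over the positive integers, we obtain
\begin{equation}\label{eq:jumps}
\limsup_t\alpha_tF_t\ind{A_t=1}=\infty\qquad\text{almost surely.}
\end{equation}
If $\theta_t$ were bounded, $|f_1(\theta_t)|$ would be bounded away from zero, and \eqref{eq:jumps} would make its increments unbounded. So $\theta_t$ is unbounded, and $\liminf_tJ(\theta_t)=0$. For the constant sequence $\theta_t=0$, \eqref{eq:jumps} shows that the terms of the series in Theorem~\ref{thm:main}(c) are unbounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
First take $\theta_t=0$. Then $J'(0)=0$, $f_0(0)=0$ and $f_{-1}(0)=-f_1(0)\ne0$. Given their magnitudes, the nonzero $U_t$ have independent symmetric signs. Jensen's inequality then gives $\E|\sum_{t<T}U_t|\ge\E\max_{t<T}|U_t|$.

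Let $n=\lfloor T/2\rfloor$. The first $n$ episodes end before time $T$ with probability tending to one. By \eqref{eq:tail}, one of them has $j=1$ and $\Phi\ge n^{1/\kappa}$ with probability at least $1-e^{-1/12}$. So $\E\max_{t<T}|U_t|\ge cT^{1/\kappa}$ for large $T$, and for all $T$ because $\E|U_0|>0$. This proves the claim when $\Lambda\le1$, and when $T$ is below any fixed constant.

Now let $\Lambda\ge1$ and let $T$ be large. Fix $k_0\ge1$ with $(1-\beta)Z^{k_0}\ge2$, and let $k$ be the least integer $k\ge k_0$ with $2T4^{-k}\le\Lambda$. Then $4^{-k}\ge c\Lambda/T$ and $k\le T/2$. Take $\theta_t=\ind{K_t\ge k}$, so that $\Lambda_T\le2T4^{-k}\le\Lambda$. Since $\E_t[U_t]=(1-\beta)F_tJ'(\theta_t)$ and $J'(0)=0$,
\begin{equation*}
\E[U_t-J'(\theta_t)]=J'(1)\,\E\big[\big((1-\beta)F_t-1\big)\ind{K_t\ge k}\big].
\end{equation*}
This is zero for $t<k$. For $t\ge k$ it is negative, with magnitude at least
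\begin{equation*}
cZ^k4^{-k}=c\,(4^{-k})^{1-1/\kappa}\ge c\,(\Lambda/T)^{1-1/\kappa}.
\end{equation*}
Averaging over $t<T$ and using $1+\Lambda\le2\Lambda$ completes the proof.
\end{proof}

\section{Proof of the Threshold in General MDPs}\label{app:threshold}

In this appendix, constants may also depend on $\alpha_0$ and $\theta^*$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
The spectral radius is jointly continuous in the policy and the exponent, and the set of all policies is compact. So $\sup_\theta\spr(\Pm_\theta^{(q)})<1$ for some $q\in(p,2)$, and $\sum_t\alpha_t^q<\infty$.

Let $h_\theta=(\eye-\Pm_\theta^{(q)})^{-1}\one$. Then $h_\theta\ge1$ and $\Pm_\theta^{(q)}h_\theta=h_\theta-\one$. The entries of $\Pm_\theta^{(q)}$ are bounded and Lipschitz in $\theta$, and $|\det(\eye-\Pm_\theta^{(q)})|$ is bounded away from zero. By Cramer's rule, $h_\theta$ is bounded and Lipschitz.

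Let $X_t=1+F_t$ and $z_t=\gamma_{t+1}\rho_t$, and let $B$ bound $w$, $h_\theta$, $z_t$ and $1+i$. The first inequality in \eqref{eq:drifts} still holds, so $\E[X_t]\le C$. For $y\in(0,1]$ to be chosen, put $\eta_t=\alpha_t/y$ and
\begin{equation*}
L_t=\min\big\{h_{\theta_t}(S_t)(\eta_tX_t)^q,\ w(S_t)\eta_tX_t\big\}.
\end{equation*}
If the first entry is strictly smaller, then $(\eta_tX_t)^{q-1}<B$. Thus $\|\theta_{t+1}-\theta_t\|\le C\alpha_tX_t\le Cy$, with $C$ independent of $y$. We can therefore fix $y$ so small that, in this case,
\begin{equation*}
\E_t[z_t^qh_{\theta_{t+1}}(S_{t+1})]\le h_{\theta_t}(S_t)-1+Cy\le h_{\theta_t}(S_t)-\tfrac12 .
\end{equation*}
By \eqref{eq:mvt} with exponent $q$, it follows that $\E_t[L_{t+1}]\le L_t-\frac12(\eta_tX_t)^q+4B^3\eta_t^qX_t$. In the other case, \eqref{eq:caseB} holds with $q$ in place of $\kappa$. Since $\ell(x)\le\min(x,x^q)$, both cases give
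\begin{equation*}
c\,\ell(\eta_tX_t)\le L_t-\E_t[L_{t+1}]+C\eta_t^qX_t.
\end{equation*}
Summing, and using $\alpha_t\le\eta_t$, we get $\sum_t\E[\ell(\alpha_tX_t)]<\infty$. This and $\E[X_t]\le C$ are all that the proof of Theorem~\ref{thm:ace}(a) takes from Lemma~\ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^p\spr(\Pm^{(p)}_{\theta^*})>1$. Since $\spr(\Pm_{\theta^*})<1$, there is $q\in(1,p)$ with $(1-\epsilon)^q\spr(\Pm^{(q)}_{\theta^*})=1$. Define
\begin{equation*}
b_t=(1-\epsilon)\,\gamma_{t+1}\frac{\pi(S_t,A_t;\theta^*)}{\mu(S_t,A_t)},
\qquad
\Pi_n=b_0\cdots b_{n-1}.
\end{equation*}
These depend only on the behaviour trajectory. By the Perron--Frobenius theorem, there is $h>0$ with $\E_t[b_t^qh(S_{t+1})]=h(S_t)$.

We use Cram\'er's change of measure. Reweighting each transition by $b_t^qh(S_{t+1})/h(S_t)$ defines an irreducible Markov chain. Its law $\mathbb{Q}$ has density $\Pi_n^qh(S_n)/h(S_0)$ on the first $n$ steps. Under $\mathbb{Q}$, the ergodic theorem gives $n^{-1}\ln\Pi_n\to\lambda$ for a constant $\lambda$. By Assumption~\ref{as:term},
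\begin{equation*}
\E_{\mathbb{Q}}[\Pi_n^{1-q}]\le C\,\E[\Pi_n]\le C\beta^n,
\end{equation*}
so Markov's inequality shows that $\lambda>0$. Fix $\nu>0$ so small that
\begin{equation*}
\omega=\frac{\lambda-\nu}{q(\lambda+2\nu)}>\frac1p.
\end{equation*}
From every start state and for large $n$, the event $|n^{-1}\ln\Pi_n-\lambda|\le\nu$ has $\mathbb{Q}$-probability at least $1/2$. The density is at most $Ce^{q(\lambda+\nu)n}$ on this event. Under the behaviour policy, therefore,
\begin{equation}\label{eq:ld}
\Pr\big(\Pi_n\ge e^{(\lambda-\nu)n}\big)\ge ce^{-q(\lambda+\nu)n}.
\end{equation}

Let $(s,a,s')$ be the transition in \eqref{eq:noisy}. Call a block of $n+2|\States|$ steps \emph{successful} if it begins with the following, in order:
\begin{enumerate}
\item fewer than $|\States|$ steps, each with $b_t>0$, that lead to a state of positive interest;
\item $n$ steps over which the product of the $b_t$ is at least $e^{(\lambda-\nu)n}$;
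\item fewer than $|\States|$ steps, each with $b_t>0$, that lead to $s$;
\item the transition $(s,a,s')$.
\end{enumerate}
By irreducibility and \eqref{eq:ld}, a block is successful with probability at least $ce^{-q(\lambda+\nu)n}$ given the past.

For large $N$, take $n=\lfloor\ln N/(q(\lambda+2\nu))\rfloor$. The time interval $[N,2N)$ contains at least $cN/\ln N$ disjoint blocks. The probability that none is successful is at most $\exp(-cN^{\nu/(\lambda+2\nu)}/\ln N)$, which is summable in $N$. So almost surely $[N,2N)$ contains a successful block for all large $N$.

Suppose that $\theta_t\to\theta^*$ on such a trajectory. Then $\gamma_{t+1}\rho_t\ge b_t$ for all large $t$. At the transition $(s,a,s')$ of a successful block, we thus have $F_t\ge cN^\omega$. By \eqref{eq:noisy} and continuity, the step taken there has length at least $cN^{\omega-1/p}$. This tends to infinity, which contradicts convergence.
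\end{proof}

\end{document}
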